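\documentclass[final,authoryear,11pt,a4paper]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar{F}}
\newcommand{\G}{\bar{G}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{No-Trade Bounds in Multi-Tier Vertical Markets with Demand Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textbf{Motivation:} Leonardos, Melolidakis and Koki showed that a supplier who prices before a linear demand is realized trades with probability at least $e^{-1}$, provided that the demand level has \emph{decreasing mean residual demand} (DMRD). The exponential distribution attains this bound.
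\textbf{Academic/practical relevance:} We ask how far the guarantee extends when the product passes through $k$ successive monopolists who all post linear prices before demand is known. Exponential demand then gives a trade probability of $e^{-k}$.
\textbf{Methodology:} We bound the markups in every pure-strategy subgame perfect equilibrium without assuming that the upstream profit functions are unimodal. We then construct a matching market.
\textbf{Results:} The exponential distribution is no longer the worst case. For two sellers, the infimum of the trade probability over DMRD distributions is $e^{-\zeta}$, where $\zeta\approx2.321$ solves $(1+\zeta)^2=8e^{\zeta-2}$. As $k\to\infty$, the infimum is
\[\exp\Big(-k-\sqrt{\pi k/2}+O(\log k)\Big).\]
The same expansion holds over distributions with an increasing failure rate. Over either class, it also describes the worst ratio of the sellers' joint expected profit to that of an integrated seller.
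\textbf{Managerial implications:} Exponential demand is the right stress test for one supplier in a DMRD market. In a long chain, it overstates the guaranteed chance of a sale by a factor that grows faster than any power of $k$.
\end{abstract}

\begin{keyword}
Monopoly Pricing \sep Demand Uncertainty \sep Multiple Marginalization \sep Mean Residual Demand \sep Probability of No-Trade
\end{keyword}
\end{frontmatter}

\section{Introduction}

Wholesale prices are commonly fixed before sellers learn how strong demand will be. If demand turns out to be weak, the retailers order nothing, although a lower price would have benefited everybody. The probability of this event is a simple measure of the cost of pricing under uncertainty.

\cite{LMK} study this probability for one supplier who sells to informed retailers in a market with linear demand. They prove that it is at most $1-e^{-1}$ if the demand level has \emph{decreasing mean residual demand} (DMRD), and that the exponential distribution is the least favorable one (their Theorem~5.1 and Example~5.2). They also show that the bound fails for distributions that merely have increasing price elasticity of expected demand (their Example~5.4).

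We ask how far the result can be extended in the depth of the market. Products often reach retailers through importers, distributors and wholesalers, each of whom adds a margin. Under exponential demand, every additional tier divides the probability of trade by $e$, so $e^{-k}$ is the natural candidate for a guarantee with $k$ sellers. However, only the last seller faces the original demand curve. The others face derived demand curves, which need not inherit its regularity.

\paragraph{Model}
We keep the retail market of \cite{LMK} and replace the supplier by a chain of $k$ monopolists. They post linear prices one after the other, knowing only the distribution of the demand level. The retailers then observe demand and place their orders. For a class $\mathcal C$ of distributions, $\tau_k(\mathcal C)$ denotes the infimum of the trade probability over $\mathcal C$ and over all pure-strategy subgame perfect equilibria. The known result is $\tau_1(\mathrm{DMRD})=e^{-1}$.

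\paragraph{Results}
The candidate $e^{-k}$ already fails for two sellers. Theorem~\ref{thm:two} gives the exact value $\tau_2(\mathrm{DMRD})=e^{-\zeta}\approx0.098$, compared with $e^{-2}\approx0.135$. The extremal markets also show that, with two sellers, a more elastic market can have higher prices at both tiers.

Our main result determines the worst case in long chains up to a polynomial factor. Let IFR denote the subclass of DMRD distributions with an increasing failure rate. For both $\mathcal C=\mathrm{DMRD}$ and $\mathcal C=\mathrm{IFR}$,
\begin{equation}\label{eq:main}
\tau_k(\mathcal C)=\exp\Big(-k-\sqrt{\pi k/2}+O(\log k)\Big)\qquad\text{as }k\to\infty .
\end{equation}
Theorem~\ref{thm:bound} proves the guarantee for every DMRD distribution and every such equilibrium. Theorem~\ref{thm:example} constructs an IFR market with a unique equilibrium quantity that matches it. Corollary~\ref{cor:profit} gives the same expansion for the worst-case fraction of the integrated profit that the sellers retain.

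The square-root term comes from the central limit theorem. In logarithmic coordinates, average revenue is marginal revenue smoothed by an exponential random variable. Across $k$ tiers, the smoothing has mean $k$ and standard deviation $\sqrt k$. A gentle bend in final demand, spread over a range of order $\sqrt k$, can therefore become a jump in the curve that the top supplier faces.

\subsection{Related Literature}
The closest result is the single-supplier bound of \cite{LMK}; the underlying distribution classes are studied by \cite{LM}. The corresponding $e^{-1}$ bound for a unit-demand buyer with an IFR valuation appears in \cite{HMS}.

Successive monopoly goes back to \cite{Sp}. The role of demand curvature in the division of margins is analyzed by \cite{BR} and \cite{WF}. \cite{CK} solve serial chains with deterministic linear demand, and \cite{PR} bound the efficiency of price-only contracts in newsvendor chains. \cite{Ha} characterizes sequential pricing on networks with nonlinear demand $D$. His analysis assumes that the derivatives of $-D/D'$, which here is the mean residual demand, alternate in sign up to the depth of the network. We assume only that this function is non-increasing, so first order conditions do not identify the equilibrium. The sensitivity of sequential games to small changes in demand is illustrated by \cite{Hb}. More recently, \cite{Liu} obtain revenue guarantees for auctions with one monopolist intermediary.

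Our description of derived demand uses the ironed marginal revenue of \cite{My} and \cite{BuR}, applied once per tier. To the best of our knowledge, the two-seller constant and the expansion \eqref{eq:main} are new.

\subsection{Outline}
Sections~\ref{sec:model} and~\ref{sec:eq} present the game and its equilibria. Section~\ref{sec:perf} proves the bounds and gives the matching examples. Section~\ref{sec:concl} discusses what remains open.

\section{The Model}\label{sec:model}
The demand level $\alpha$ has a continuous distribution function $F$ with $F(0)=0$, tail $\F=1-F$, finite mean $\mu$ and upper endpoint $H\le\infty$. We write
\[D(r):=\ex(\alpha-r)_+=\int_r^\infty\F(t)\dd t,\qquad \m(r):=\frac{D(r)}{\F(r)}\quad\text{for }0\le r<H.\]
The distribution is DMRD if $\m$ is non-increasing, and IFR if $\F$ is log-concave. Every IFR distribution is DMRD. We assume DMRD throughout.

There are $k$ risk-neutral sellers, numbered from the retailers upwards. Seller $k$ produces at zero cost, and we put $w_{k+1}:=0$. In the order $j=k,\dots,1$, seller $j$ observes the earlier prices and posts a price $w_j\ge0$. Then $\alpha$ is realized and the retailers order $\lambda(\alpha-r)_+$ units, where $r:=w_1$. The constant $\lambda>0$ depends on the form of retail competition \citep[Table~1]{LMK} and plays no further role. Orders are passed up the chain, so the expected profit of seller $j$ is $\lambda(w_j-w_{j+1})D(r)$.

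By an \emph{equilibrium} we mean a subgame perfect equilibrium in pure strategies. Ties may be broken arbitrarily. If $r^*$ is the equilibrium price to the retailers, then trade takes place with probability $\F(r^*)$.

\section{Equilibrium analysis: the sellers' derived demands}\label{sec:eq}
We measure expected sales by the \emph{quantity} $q=D(r)/\mu$, or by $u=-\log q=\int_0^r\mathrm dt/\m(t)$. Let $r=p_0(u)$, $u\ge0$, be the inverse relation. Then $p_0(0)=0$ and $p_0'(u)=\m(p_0(u))$. Thus, DMRD means that $p_0$ is concave, and it implies
\begin{equation}\label{eq:trade}
\F(p_0(u))=\frac{\mu e^{-u}}{p_0'(u)}\ge e^{-u}.
\end{equation}

The inverse demand $p_j$ faced by seller $j+1$ is defined recursively. Let $R_j(q):=q\,p_j(-\log q)$, with $R_j(0):=0$, and let $\hat R_j$ be the least concave non-decreasing majorant of $R_j$ on $[0,1]$. Define
\[p_{j+1}(u):=\text{the left derivative of $\hat R_j$ at }e^{-u},\qquad \hat p_j(u):=e^u\hat R_j(e^{-u}).\]
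Primes on functions of $u$ denote right derivatives. We also use the averaging operator
\[Af(u):=\int_0^\infty e^{-t}f(u+t)\dd t,\qquad\text{which satisfies}\quad (Af)'=Af-f.\]

\begin{lemma}\label{lem:basic}
Let $K:=p_0(1)$. For every $j\ge0$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $p_j$ is nonnegative, non-decreasing, right-continuous and not identically zero, and
\[p_j(u)\le\hat p_j(u)=Ap_{j+1}(u)\le K(1+u),\qquad \hat p_j'=\hat p_j-p_{j+1}\ge0 .\]
\item The set $\{u>0:\hat p_j(u)>p_j(u)\}$ is open, and $p_{j+1}$ is constant on each of its components.
\end{enumerate}
Moreover, $\hat p_0=p_0$ on $[1,\infty)$.
\end{lemma}
\begin{proof}
Concavity gives $p_0(u)\le K(1+u)$. If $p_j(u)\le K(1+u)$, then $\hat R_j(q)\le Kq(1-\log q)$, because the latter function is concave and non-decreasing. Hence $\hat R_j$ is continuous, vanishes at $0$ and is the integral of its left derivative. This says that $\hat p_j=Ap_{j+1}$. In particular $p_{j+1}\le\hat p_j$, and (i) follows by induction.

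By (i), $R_j$ is upper semicontinuous, so the set in (ii) is open. Near each corresponding point, $\hat R_j$ is affine, since otherwise a short chord would give a smaller majorant. This proves (ii).

Finally, $R_0'(e^{-u})=p_0(u)-p_0'(u)$ increases in $u$, so $R_0$ is concave. This derivative is nonnegative for $u\ge1$, because $p_0(u)\ge up_0'(u)$. Hence $\hat R_0=R_0$ on $[0,e^{-1}]$.
\end{proof}

We call the components in (ii) \emph{ironed intervals}. They consist of quantities that seller $j+1$ never chooses.

\begin{lemma}\label{lem:eq}
An equilibrium exists. In every equilibrium, the quantity $q^*=e^{-u^*}$ is positive and maximizes $R_{k-1}$. Consequently, $r^*=p_0(u^*)$ and $p_k=0$ on $[0,u^*)$.
\end{lemma}
\begin{proof}
Divide all profits by $\lambda\mu$ and write $P_j(q):=p_j(-\log q)$. We claim that after any history in which seller $j$ has cost $c$, the resulting quantity maximizes $R_{j-1}(q)-cq$. This is clear for $j=1$.

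Assume the claim for $j$. Suppose that seller $j+1$ has cost $c$, posts $w$ and sells $q'$. The non-decreasing affine function $q\mapsto R_{j-1}(q')+w(q-q')$ majorizes $R_{j-1}$, so it supports $\hat R_{j-1}$ at $q'$. Therefore
\begin{equation}\label{eq:support}
wq'\le R_j(q')\qquad\text{and}\qquad P_j(q)\le w\ \text{ for all }q>q'.
\end{equation}
By the first inequality, his profit is at most $R_j(q')-cq'$. By the second, any price in $(c,P_j(q))$ sells at least $q$. The price $c$ earns zero. His equilibrium profit is thus at least $\max_q\{R_j(q)-cq\}$, which proves the claim.

For $j=k$, the claim says that $q^*$ maximizes $R_{k-1}$. The maximum is positive, so $q^*>0$, and $\hat R_{k-1}$ is constant on $[q^*,1]$.

For existence, we construct optimal strategies that always implement the largest maximizer. Seller $1$ can clearly do so. Suppose that sellers $1,\dots,j$ do, and let $q$ be the largest maximizer of $R_j(q)-cq$. If $q=0$, seller $j+1$ posts $c$. Otherwise he posts $w=P_j(q)\ge c$, which is positive because $R_j\not\equiv0$. Every lower price sells at least $q$, and by upper semicontinuity of $R_{j-1}$ so does $w$. In both cases, \eqref{eq:support} shows that his choice is optimal and sells exactly $q$.
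\end{proof}

\begin{example}[Exponential distribution]
If $\alpha$ is exponential, then $p_0(u)=\mu u$ and $p_j(u)=\mu(u-j)_+$. Hence $u^*=k$, each seller adds the margin $\mu$, and $\F(r^*)=e^{-k}$.
\end{example}

\section{Market Performance}\label{sec:perf}

\subsection{Probability of no-trade with two sellers}
The function $(1+z)^2e^{2-z}$ decreases from $9$ to $0$ on $[2,\infty)$. Let $\zeta\approx2.321$ be the point at which it equals $8$.

\begin{theorem}\label{thm:two}
For $k=2$ and any DMRD distribution, the probability of no-trade in equilibrium is at most $1-e^{-\zeta}$. This bound is tight over DMRD distributions.
\end{theorem}
\begin{proof}
The function $r-\m(r)$ is continuous and strictly increasing. Seller $1$ responds to $w_2<H$ with the unique $r$ that satisfies $r-\m(r)=w_2$. Hence $r^*$ maximizes
\[\Pi(r):=(r-\m(r))\,\m(r)\F(r)=e^{-z}v^2\,t(1-2t),\]
where $z:=-\log\F(r)$, $v:=r+\m(r)$ and $t:=\m(r)/v$. Note that $t$ is non-increasing in $r$. From $v\F(r)=\int_r^\infty x\dd F(x)$ we obtain $\mathrm dv=\m\dd z$. Since $v=\mu\ge\m(r)$ when the price is zero, DMRD gives $v\ge(1+z)\m(r)$ at every price $r$.

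Use stars for values at $r^*$, and suppose that $z^*>2$. Choose $r_0<r^*$ with $z_0=2$. Then $t^*\le t_0\le1/3$ and
\[v^*\le v_0+\m(r_0)(z^*-2)\le v_0(1+z^*)/3.\]
Moreover, $t^*(1-2t^*)\le\frac98t_0(1-2t_0)$. If $t_0\le1/4$, this follows from the monotonicity of $t(1-2t)$ on $[0,1/4]$. Otherwise, the left side is at most $1/8$ and $t_0(1-2t_0)\ge1/9$. Thus
\[1\le\Pi(r^*)/\Pi(r_0)\le e^{2-z^*}(1+z^*)^2/8,\]
so $z^*\le\zeta$. Example~\ref{ex:two} shows tightness.
\end{proof}

\begin{example}[Exponential distribution with a pooled tail]\label{ex:two}
Fix $\gamma\in(2,\zeta)$. Let $\alpha$ have density $e^{-r}$ on $[0,\gamma]$, and spread the remaining mass $e^{-\gamma}$ uniformly over $[\gamma+\frac34,\gamma+\frac54]$. Then $\m(r)$ equals $1$ on the first interval, $\gamma+1-r$ in the gap, and $(\gamma+\frac54-r)/2$ on the last interval. Hence $\alpha$ is DMRD.

On the first interval $\Pi\le e^{-2}$, and on the last one $\Pi<e^{-\gamma}$. In the gap, $\Pi(r)=e^{-\gamma}(2r-\gamma-1)(\gamma+1-r)$ is maximized at $r=3(\gamma+1)/4$. Its value there, $e^{-\gamma}(1+\gamma)^2/8$, exceeds both bounds. Therefore $\F(r^*)=e^{-\gamma}$, which tends to $e^{-\zeta}$ as $\gamma\uparrow\zeta$.
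\end{example}

\begin{remark}
The market of Example~\ref{ex:two} satisfies $\m\le1$, so it is at least as elastic as the standard exponential market at every price. Yet its prices $w_2=(\gamma+1)/2$ and $w_1=3(\gamma+1)/4$ exceed the exponential prices $1$ and $2$. Thus, the ordering of prices by elasticity in Lemma~4.2 of \cite{LMK} does not extend to two sellers.
\end{remark}

\subsection{Probability of no-trade in long chains}
Let $\Gamma_d$ be the sum of $d$ independent standard exponential variables, with density $g_d$ and log-concave tail $\G_d$. Then $A^df(u)=\ex f(u+\Gamma_d)$. As $d\to\infty$,
\begin{equation}\label{eq:gamma}
\begin{aligned}
g_d(d)&=(2\pi d)^{-1/2}+O(d^{-3/2}), &\qquad \sup g_d&=O(d^{-1/2}),\\
\G_d(d)&=\tfrac12+O(d^{-1/2}), & \sup|g_d'|&=O(d^{-1}).
\end{aligned}
\end{equation}
The first line follows from Stirling's formula. The second follows from the Berry--Esseen theorem and the Fourier bound $|g_d'|\le\frac1{2\pi}\int|t|(1+t^2)^{-d/2}\dd t$. All implied constants in this paper are absolute.

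The following informal argument guides the proof. Without ironing, we would have $p_0=A^kp_k$. Since $p_k$ is non-decreasing and vanishes below $u^*$, the ratio $p_0'(u)/p_0(u)$ would be at least the failure rate of $\Gamma_k$ at $u^*-u$. By concavity, this ratio is at most $1/u$. The choice $u=u^*-k$ would give $u^*-k\le\G_k(k)/g_k(k)\approx\sqrt{\pi k/2}$. To accommodate ironing at every tier, we add to $\Gamma_k$ a noise term of order $\log k$.

\subsubsection{A comparison family}
Fix $k\ge2$, and put $S:=3\log k$ and $\theta:=1/(2S+4)$. Let $Z$ be the sum of two independent exponential variables of rate $\theta$, independent of $\Gamma_d$. For $d\ge1$ and $y\in\mathbb R$, define
\[\Omega_d(y):=P(\Gamma_d+Z>y),\qquad\rho_d:=-\Omega_d'/\Omega_d,\qquad\xi_d:=\Omega_{d+1}/\Omega_d .\]

\begin{lemma}\label{lem:family}
For every $d\ge1$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\xi_d=1/(1-\rho_{d+1})$ and $(\log\xi_d)'=\rho_d-\rho_{d+1}$. Also, $0\le\rho_{d+1}\le\rho_d\le\theta$, and $\rho_d(y)=0$ for $y\le0$.
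\item If $0<s\le S$ and $\sigma:=e^s-1$, then for all $y$,
\[\xi_d(y)\big(1+\sigma\rho_{d+1}(y)\big)\le\xi_d(y-s)\big(1+\sigma\rho_d(y)\big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $T$ is the tail of a sum with an independent exponential term of rate $\nu$, then $T+T'/\nu$ is the tail of the sum without that term. Taking $\nu=1$ gives $\Omega_d=\Omega_{d+1}+\Omega_{d+1}'$ and the identities in (i). Taking $\nu=\theta$ gives $\rho_d\le\theta$. Clearly, $\rho_d\ge0$, with equality for $y\le0$.

Let $\Delta:=\rho_d-\rho_{d+1}$ and $B(y):=e^{\theta y}\Omega_{d+1}(y)$. Direct computation gives
\[e^{2\theta y}\Delta=\frac{B'^2-BB''}{\Omega_d\,\Omega_{d+1}},\qquad B''=\theta^2e^{\theta y}\G_{d+1},\]
where the second identity removes both terms of $Z$. By log-concavity,
\[B(y)/B''(y)=\theta^{-2}\,\ex\big[\G_{d+1}(y-Z)/\G_{d+1}(y)\big]\]
is non-decreasing. Hence $(B'^2-BB'')'=-B^2(B''/B)'\ge0$. Since $B'^2-BB''$ vanishes for $y\le0$, the function $e^{2\theta y}\Delta(y)$ is nonnegative and non-decreasing. This completes (i), and it yields
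\[\log\frac{\xi_d(y)}{\xi_d(y-s)}=\int_0^s\Delta(y-t)\dd t\le\Delta(y)\,\frac{e^{2\theta s}-1}{2\theta}.\]
On the other hand, since $\rho_d\le\theta$,
\[\log\frac{1+\sigma\rho_d(y)}{1+\sigma\rho_{d+1}(y)}\ge\Delta(y)\,\frac{\sigma}{1+\sigma\theta}.\]
It remains to compare the two factors. From $x/(e^x-1)\ge1-x/2$, $\sigma\ge s+s^2/2$ and $s\le S$, we get
\[\frac{2\theta}{e^{2\theta s}-1}\ge\frac1s-\theta\ge\frac1\sigma+\frac1{s+2}-\theta\ge\frac1\sigma+\theta.\qedhere\]
\end{proof}

\subsubsection{Markups along the chain}
Outside the ironed intervals, $\hat p_j'=p_j-p_{j+1}$ is the markup of seller $j+1$. The next lemma bounds it from below, starting at the top of the chain. Put
\[\delta:=K(1+2k+S)e^{-S},\qquad\varepsilon_1:=0,\qquad\varepsilon_{d+1}:=\frac{\varepsilon_d+\delta}{1-e^{-S}}.\]
Since $e^{-S}=k^{-3}$, we have $\varepsilon_k\le2k\delta=O(K/k)$.

\begin{lemma}\label{lem:markup}
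Let $U:=\min\{u^*,2k\}$. For $d=1,\dots,k$ and all $u>0$,
\begin{equation}\label{eq:markup}
\hat p_{k-d}'(u)\ge\rho_d(U-u)\,\hat p_{k-d}(u)-\varepsilon_d.
\end{equation}
\end{lemma}
\begin{proof}
Let $d=1$. If $u<U$, then $p_k(u)=0$ and $\hat p_{k-1}'(u)=\hat p_{k-1}(u)$. If $u\ge U$, then $\rho_1(U-u)=0$. In both cases \eqref{eq:markup} holds.

Assume \eqref{eq:markup} for some $d<k$, and fix $u>0$. Write $p=p_{k-d}$ and $\hat p=\hat p_{k-d}$, and put
\[\rho(x):=\rho_d(U-x),\qquad\tilde\rho(x):=\rho_{d+1}(U-x),\qquad\xi(x):=\xi_d(U-x).\]
By Lemma~\ref{lem:family}(i), $\xi$ is non-increasing, $\xi\ge1$, $\xi\tilde\rho=\xi-1$ and $\xi'=\xi-1-\xi\rho$. The function $V(x):=e^{-x}\xi(x)\hat p(x)$ is absolutely continuous, has an integrable derivative and vanishes at infinity. By the induction hypothesis,
\begin{equation}\label{eq:local}
-V'(x)=e^{-x}\big[\hat p-\xi(\hat p'-\rho\hat p)\big](x)\le e^{-x}\big[\hat p(x)+\xi(u)\varepsilon_d\big]\qquad\text{for }x\ge u.
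\end{equation}
We use this estimate where $\hat p=p$. On each component $(a,b)$ of $\{x>u:\hat p(x)>p(x)\}$, we claim instead that
\begin{equation}\label{eq:interval}
V(a)-V(b)\le(e^{-a}-e^{-b})\big[\hat p(a)+\xi(u)\varepsilon_{d+1}\big].
\end{equation}
By Lemma~\ref{lem:basic}, $\hat p'(x)=e^{x-a}\hat p'(a)$ on $[a,b)$. Let $s:=b-a$.

\emph{Short intervals: $s\le S$.} With $\sigma=e^s-1$, the induction hypothesis gives
\[\hat p(b)=\hat p(a)+\sigma\hat p'(a)\ge(1+\sigma\rho(a))\hat p(a)-\sigma\varepsilon_d.\]
Lemma~\ref{lem:family}(ii) at $y=U-a$ gives
\[\xi(b)(1+\sigma\rho(a))\ge\xi(a)(1+\sigma\tilde\rho(a))=e^s\xi(a)-\sigma.\]
Hence $V(b)\ge V(a)-e^{-b}\sigma[\hat p(a)+\xi(b)\varepsilon_d]$. Since $e^{-b}\sigma=e^{-a}-e^{-b}$, this implies \eqref{eq:interval}.

\emph{Long intervals: $S<s\le\infty$.} If $a<U$, then
\[e^S\hat p'(a)=\hat p'(a+S)\le\hat p(a+S)\le K(1+2k+S),\]
so $\hat p'(a)\le\delta$. The induction hypothesis then yields $\rho(a)\hat p(a)\le\varepsilon_d+\delta$. This also holds if $a\ge U$, where $\rho(a)=0$. Therefore
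\[(\xi(a)-1)\hat p(a)=\xi(a)\tilde\rho(a)\hat p(a)\le\xi(u)(\varepsilon_d+\delta).\]
Since $V(b)\ge e^{-b}\hat p(a)$, we obtain
\[V(a)-V(b)\le(e^{-a}-e^{-b})\hat p(a)+e^{-a}\xi(u)(\varepsilon_d+\delta).\]
Now \eqref{eq:interval} follows from $e^{-a}(1-e^{-S})\le e^{-a}-e^{-b}$.

To finish, integrate $-V'$ over $(u,\infty)$, using \eqref{eq:interval} on the components and \eqref{eq:local} elsewhere. If $a>u$, then $\hat p(a)=p(a)\le p(x)$ on $(a,b)$. At most one component has $a=u$, and on it $\hat p(a)\le p(x)+\hat p(u)-p(u)$. After multiplication by $e^u$, we get
\[\xi(u)\hat p(u)\le Ap(u)+\hat p(u)-p(u)+\xi(u)\varepsilon_{d+1}.\]
Since $\xi\ge1$ and $\hat p\ge p$, it follows that $\xi(u)p(u)\le Ap(u)+\xi(u)\varepsilon_{d+1}$. Dividing by $\xi(u)$ gives
\[Ap(u)-p(u)\ge\tilde\rho(u)Ap(u)-\varepsilon_{d+1}.\]
As $Ap=\hat p_{k-d-1}$, this is \eqref{eq:markup} for $d+1$.
\end{proof}

\begin{theorem}\label{thm:bound}
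There are absolute constants $C$ and $k_0$ such that, for all $k\ge k_0$, every DMRD distribution and every equilibrium,
\[\F(r^*)\ge e^{-u^*}\ge k^{-C}\exp\Big(-k-\sqrt{\pi k/2}\Big).\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:trade}. For the second, let $U$ be as in Lemma~\ref{lem:markup}. We may assume that $u:=U-k\ge1$. Then $\hat p_0=p_0$ on $[u,\infty)$ and $p_0(u)\ge K$. Concavity and \eqref{eq:markup} with $d=k$ give
\[\frac1u\ge\frac{p_0'(u)}{p_0(u)}\ge\rho_k(k)-O(1/k).\]
Since $\ex Z=O(\log k)$, the estimates \eqref{eq:gamma} yield
\[\rho_k(k)=\frac{\ex\,g_k(k-Z)}{\ex\,\G_k(k-Z)}=\sqrt{\frac2{\pi k}}\,\Big(1+O\Big(\frac{\log k}{\sqrt k}\Big)\Big).\]
Hence $U\le k+\sqrt{\pi k/2}+O(\log k)$. For large $k$ this is less than $2k$, so $U=u^*$.
\end{proof}

\subsection{Tightness: a market with increasing failure rate}
We construct the matching market from the top down. We start with a marginal revenue curve that jumps from a negative to a positive value, and average it repeatedly. The result is S-shaped, so we replace its convex part by the tangent at the inflection point. This replacement forces ironing at the intermediate tiers, which we compute exactly. Two final averaging steps give the IFR property.

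\begin{theorem}\label{thm:example}
There is an absolute constant $C$ such that, for every sufficiently large $k$, some IFR distribution has a unique equilibrium quantity, with $u^*=k+\sqrt{\pi k/2}+O(1)$ and
\[\F(r^*)\le C\sqrt k\,\exp\Big(-k-\sqrt{\pi k/2}\Big).\]
\end{theorem}
\begin{proof}
\emph{Step 1: the averaged jump.} Put $N:=k-2$, $\eta:=1/(N-2)$ and $x_1:=-(N-2)$. On $\mathbb R$, define
\[\phi_0(x):=(1+\eta x)\mathbf 1_{\{x\ge0\}}-\eta,\qquad\phi_d:=A^d\phi_0 .\]
For $d\ge1$ and $y=-x>0$,
\begin{equation}\label{eq:phi}
\phi_d'(x)=g_d(y)+\eta\G_d(y),\qquad\phi_d''(x)=g_d(y)\Big(1+\eta-\frac{d-1}y\Big),
\end{equation}
while $\phi_d'(x)=\eta$ for $x>0$. Thus $\phi_N''(x_1)=0$, and $\phi_N$ is concave on $[x_1,\infty)$. Let $\beta:=\phi_N'(x_1)$. For $2\le d\le N$, we have $\phi_d'(x_1)-\phi_{d-1}'(x_1)=\phi_d''(x_1)\ge0$. Hence
\begin{equation}\label{eq:slopes}
0<\phi_d'(x_1)\le\beta\qquad\text{for }1\le d\le N.
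\end{equation}
Finally, $\phi_N(x_1)=\G_N(N-2)+\eta\,\ex(\Gamma_N-N+2)_+-\eta$. By \eqref{eq:gamma} and $\ex|\Gamma_N-N|\le\sqrt N$,
\begin{equation}\label{eq:values}
\phi_N(x_1)=\tfrac12+O(k^{-1/2}),\qquad\beta=(2\pi k)^{-1/2}+O(k^{-1}).
\end{equation}

\emph{Step 2: the ironed curves.} For $0\le d\le N$, let
\[\ell_d(x):=\phi_N(x_1)+\beta(x-x_1-N+d),\qquad J_d:=\big(\phi_d(x_1)-\ell_d(x_1)\big)/\beta .\]
Then $J_N=0$, and $J_{d-1}-J_d=1-\phi_d'(x_1)/\beta\in[0,1]$ by \eqref{eq:slopes}. Let $z_d\ge0$ solve $e^{z_d}-1-z_d=J_d$. Set $t_N:=x_1$, and $t_{d-1}:=x_1-z_d$ for $1\le d\le N$. Since $z_d^3/6\le J_d\le k$,
\[x_1-(6k)^{1/3}\le t_0\le t_1\le\dots\le t_N=x_1.\]
Define
\[\psi_d(x):=\begin{cases}\ell_d(\min\{x,t_d\}),&x<x_1,\\ \phi_d(x),&x\ge x_1,\end{cases}\qquad\text{for }0\le d\le N,\]
and let $\psi_{k-1}:=A\psi_N$ and $\psi_k:=A^2\psi_N$. All these functions are non-decreasing and right-continuous.

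For $1\le d\le N$ and $t=t_{d-1}$, we have
\[A\psi_{d-1}(x)=\begin{cases}\ell_d(x),&x\le t,\\ \ell_{d-1}(t)+\beta e^{x-t},&t\le x\le x_1,\\ \phi_d(x),&x\ge x_1.\end{cases}\]
Indeed, the formula is clear for $x\ge x_1$. Its right side is continuous by the choice of $z_d$, and it solves $f-f'=\psi_{d-1}$ on each piece. The middle expression is at least $\ell_d(x)$, which is at least $\psi_d(x)$. Consequently, for every $1\le d\le k$:
\begin{enumerate}
\item[($*$)] $A\psi_{d-1}\ge\psi_d$, with equality outside a possibly empty open interval $I_d\subseteq(t_0,x_1)$ on which $\psi_{d-1}$ is constant.
\end{enumerate}

\emph{Step 3: the distribution.} The function $\psi_N$ is concave and twice continuously differentiable, with slope between $\eta$ and $\beta$. The same holds for $\psi_k$. Let $-U$ be the zero of $\psi_k$. The zero of $\psi_N$ is $x_1-\phi_N(x_1)/\beta$, and $\psi_N(x)\le\psi_k(x)\le\psi_N(x+2)$ by monotonicity and Jensen's inequality. Thus \eqref{eq:values} gives
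\begin{equation}\label{eq:U}
U=k+\sqrt{\pi k/2}+O(1).
\end{equation}
In particular, $-U<t_0$ for large $k$. Put $p_0(u):=\psi_k(u-U)$ for $u\ge0$, let $\mu:=p_0'(0)$, and define
\[\F(p_0(u)):=\mu e^{-u}/p_0'(u).\]
We check that this is the tail of an IFR distribution.

Let $\omega:=-\psi_N''\ge0$. We first show that $\omega\le\psi_N'/4$ for large $k$. The function $\omega$ vanishes outside $(x_1,0)$. Inside this interval, write $y=-x$. If $y\ge\frac45(N-1)$, then \eqref{eq:phi} gives $\omega(x)\le g_N(y)/4\le\psi_N'(x)/4$. Otherwise,
\[\omega(x)\le g_{N-1}(y)\le g_{N-1}\big(\tfrac45(N-1)\big).\]
The last expression is exponentially small in $k$ by Stirling's formula, whereas $\psi_N'\ge\eta$.

Now put $M:=\psi_k'=A^2\psi_N'$ and $W:=-M'=A^2\omega$, both evaluated at $u-U$. The derivative of $-\log\F(p_0(u))$ is $1-W/M\ge3/4$. Hence $\F$ decreases continuously from $1$ to $0$. Its failure rate at $p_0(u)$ is $(M-W)/M^2$, whose derivative in $u$ is
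\[\frac{M(W-W')-2W^2}{M^3}=\frac{M\,A\omega-2W^2}{M^3}.\]
By the Cauchy--Schwarz inequality, and because $\psi_N'$ is non-increasing,
\[2W^2\le4\,(A\omega)(A^3\omega)\le(A\omega)(A^3\psi_N')\le(A\omega)\,M .\]
So the distribution is IFR. A change of variables gives $D(p_0(u))=\mu e^{-u}$. Thus $\mu$ is its mean, and $p_0$ is its inverse demand in the sense of Section~\ref{sec:eq}.

\emph{Step 4: the equilibrium.} We show by downward induction on $d$ that
\[p_{k-d}(u)=\psi_d(u-U)_+\qquad\text{for }u\ge0.\]
This holds for $d=k$. Assume it for some $d\ge1$, and let
\[T_d(q):=q\,(A\psi_{d-1})(-\log q-U),\qquad T_d(0):=0.\]
The left derivative of $T_d$ is $\psi_{d-1}(-\log q-U)$, so $T_d$ is concave. By ($*$), $R_{k-d}\le\max\{T_d,0\}$. Also by ($*$), and since $-U<t_0$, we have $T_d\le R_{k-d}$ outside an open subinterval of $(0,1)$ on which $T_d$ is affine. Hence every concave majorant of $R_{k-d}$ majorizes $T_d$, and
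\[\hat R_{k-d}(q)=\max_{q'\le q}T_d(q').\]
The left derivative of this function is $\psi_{d-1}(-\log q-U)_+$, which completes the induction.

The function $\psi_0$ is negative for $x<0$ and positive for $x\ge0$. Thus $T_1$ has a unique maximizer, $q=e^{-U}$, and its maximum is positive. At that point $R_{k-1}=T_1$, so $e^{-U}$ is also the unique maximizer of $R_{k-1}$. By Lemma~\ref{lem:eq}, $u^*=U$ in every equilibrium. Finally,
\[\F(r^*)=\mu e^{-U}/\eta\le(\beta/\eta)\,e^{-U}=O(\sqrt k)\,e^{-U},\]
and \eqref{eq:U} completes the proof.
\end{proof}

Since IFR is contained in DMRD, Theorems~\ref{thm:bound} and~\ref{thm:example} prove \eqref{eq:main} for both classes.

\subsection{Aggregate profits of the sellers}
The $k$ sellers jointly earn $\lambda r^*D(r^*)$ in expectation. If they merged into the single supplier of \cite{LMK}, they would earn $\lambda\max_r rD(r)$.

\begin{corollary}\label{cor:profit}
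As $k\to\infty$, the infimum of $r^*D(r^*)/\max_r rD(r)$ over all DMRD distributions and all equilibria is $\exp\big(-k-\sqrt{\pi k/2}+O(\log k)\big)$. The same holds over IFR distributions.
\end{corollary}
\begin{proof}
Let $u_1$ be the unique maximizer of $e^{-u}p_0(u)$. Seller $1$ has a nonnegative cost, so $u^*\ge u_1$. The ratio equals $e^{u_1-u^*}p_0(u^*)/p_0(u_1)\ge e^{-u^*}$, and Theorem~\ref{thm:bound} applies. In the market of Theorem~\ref{thm:example}, concavity gives $p_0(u^*)\le u^*p_0(1)$. Comparing with the integrated seller's profit at $u=1$, the ratio is at most $u^*e^{1-u^*}$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The DMRD property of final demand guarantees trade even in a long chain, where the upstream sellers may face irregular demand curves. The guarantee is weaker than the exponential distribution suggests. With two sellers it is exactly $e^{-\zeta}$. With many sellers it falls below $e^{-k}$ by the factor $\exp\big(\sqrt{\pi k/2}+O(\log k)\big)$, and strengthening DMRD to IFR does not remove this loss.

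From a managerial perspective, conclusions drawn for one supplier should be checked again when an intermediary is added. Both the least favorable distribution and the ordering of prices by elasticity can change.

We have not determined the polynomial factor in \eqref{eq:main}, or the exact value of $\tau_k(\mathrm{DMRD})$ for any $k\ge3$. Chains with competition within the upstream tiers, or with sellers who receive different signals about demand, are also outside our analysis.

\end{document}
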